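\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\bT}{\mathbf T}

\title{A Mistake-Bound Proof for the Primal-Only Actor Critic\\ in Robust Constrained Average Cost MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Satheesh, Sathish, Ganesh, Powell and Aggarwal for Robust Constrained Average-Cost Markov Decision Processes (RCMDPs). Under the performance-gap assumption used in their proof, their actor-critic method finds an $\epsilon$-feasible and $\epsilon$-optimal policy in $O(\lambda^2\epsilon^{-2})$ iterations, where $\lambda$ scales the objective against the constraints. We count unsuccessful iterations as one counts the mistakes of a perceptron. The only tool is that projection does not increase distances. The same proof shows that a small shift of the constraint offset removes the factor $\lambda^2$. The sample complexity is then $\tilde O(\epsilon^{-4})$, or $O(\epsilon^{-2})$ if samples are reused, with or without slackness.
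\end{abstract}

\section{Introduction}
A policy trained in a simulator may have to respect safety limits in an environment that the simulator describes only approximately. RCMDPs model this by evaluating the objective and each constraint under its own worst transition kernel from an uncertainty set. The average-cost criterion is the natural one for systems that run indefinitely.

These problems can have a duality gap \citep{ma}, which has led to primal-only methods. \citet{ganguly} minimize a single surrogate: the maximum of the constraint violations and the objective divided by $\lambda$. \citet{source} bring this surrogate to the average-cost setting. Their main theorem (Theorem~4) states that an actor-critic method with step size $O(\epsilon)$ returns an $\epsilon$-feasible and $\epsilon$-optimal policy after $\tilde O(\lambda^2\epsilon^{-2})$ iterations. Here $\lambda=4/\max\{\epsilon,\zeta\}$, and $\zeta\ge0$ is the slack of an optimal policy.

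\paragraph{Challenges and Contributions}
The existing argument treats the algorithm as an optimizer of the surrogate. It relates the surrogate to the RCMDP by contradiction in two cases and computes a Fr\'echet subgradient. It then bounds the regret using the Bregman three-point lemma, H\"older's inequality and a completed square, and converts the averaged bound back to the RCMDP.

We do not estimate the surrogate's optimality gap. We fix one acceptable score and show that each iteration above that score moves the policy a definite amount closer to a fixed policy. This gives the following.
\begin{itemize}
\item We prove the theorem in three short steps, with none of the ingredients just listed. One argument covers the cases with and without slackness, as well as errors in identifying the active constraint.
\item The proof has a free tolerance $\tau$. The choice $\tau=0$ is the original theorem. The choice $\tau=\epsilon/4$ needs only $O(\epsilon^{-2})$ iterations.
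\item We include an elementary critic, so that the sample bounds rest on no imported convergence result.
\end{itemize}
The performance-gap assumption printed in \citet{source} differs from the one their proof applies. We use the latter. Appendix~\ref{app:assumption} shows that the printed form, taken literally, does not imply the theorem.

\section{Related Work}
\subsection{Constrained MDPs}
Alternating between the objective and a violated constraint goes back to \citet{polyak}; see also \citet[Section~3.2]{nesterov}. CRPO \citep{crpo} applies this rule, with a tolerance, to constrained MDPs, and our $\tau$ plays the same role. Our counting argument is the classical one for the relaxation method \citep{agmon,motzkin} and the perceptron \citep{novikoff}. What we add is a threshold and a margin that make it apply directly to the algorithm of \citet{source}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
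\hline
\textbf{Method}&\textbf{Setting}&\textbf{Iterations}&\textbf{Samples}\\\hline
\citet{ganguly}, as stated&Discounted&$\lambda^2\epsilon^{-2}$&$\lambda^2\epsilon^{-4}$\\
\citet{source}, as stated&Average&$\lambda^2\epsilon^{-2}$&$\lambda^2\epsilon^{-4}$\\\hline
This paper, $\tau=0$, one batch&Average&$\lambda^2\epsilon^{-2}$&$\lambda^2\epsilon^{-2}$\\
This paper, $\tau=\epsilon/4$, fresh samples&Average&$\epsilon^{-2}$&$\epsilon^{-4}$\\
This paper, $\tau=\epsilon/4$, one batch&Average&$\epsilon^{-2}$&$\epsilon^{-2}$\\\hline
\end{tabular}
\caption{Complexities up to logarithms and model constants. The parameter $\lambda$ is of order $1/\zeta$ with slackness and $1/\epsilon$ without it.}
\end{table}

\subsection{Robust RL}
The critic used by \citet{source} comes from \citet{xufinite} and \citet{xuefficient}. Its analysis combines a specially constructed semi-norm, multilevel Monte Carlo and biased stochastic approximation. Our theorem accepts any accurate critic. The one in our appendix is assembled from known ideas: the aperiodicity transformation \citep{schweitzer}, multi-step span contraction \citep{puterman,wang}, and plug-in estimation. See \citet{yang} for minimax plug-in results without constraints.

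\subsection{Robust Constrained MDPs}
The closest proofs are those of \citet{source} and \citet{ganguly}. Both bound the surrogate's optimality gap by a mirror-descent analysis. The comparison with $\pi^*$ in \eqref{eq:u} below, and the way Step~3 reads two guarantees off one score, already appear in the latter. \citet{ma} adapt CRPO to discounted RCMDPs with sufficiently small uncertainty sets. \citet{kitamura} show that feasibility of discounted RCMDPs is NP-hard even for finite rectangular uncertainty sets, so some structural assumption is to be expected.

\section{Formulation}
\subsection{Robust Average Cost MDPs}
The state space $\cS$ and the action space $\cA$ are finite, and policies are maps $\pi:\cS\to\Delta(\cA)$. We can sample from every row $P^\circ_{s,a}$ of a nominal kernel. The uncertainty set is $\cP=\prod_{s,a}\cP_{s,a}$. Each $\cP_{s,a}$ is either the contamination set $(1-R)P^\circ_{s,a}+R\Delta(\cS)$, or the ball of radius $R$ around $P^\circ_{s,a}$ in total variation or $l$-Wasserstein distance. These sets are compact and convex. Write $\sigma_{s,a}(V)=\max_{q\in\cP_{s,a}}q^\top V$, and let $P^\pi$ be the state transition matrix under $P$ and $\pi$.

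\begin{assumption}[Ergodicity]\label{as:erg}
Every $P^\pi$ with $P\in\cP$ is irreducible and aperiodic.
\end{assumption}

For a cost $c:\cS\times\cA\to[0,1]$, let $g(\pi)$ be the largest long-run average cost of $\pi$ over $P\in\cP$. Fix a state $s_0$. The robust value and $Q$-functions are defined by $V^\pi(s_0)=0$ and
\begin{equation}\label{eq:bellman}
Q^\pi(s,a)=c(s,a)-g(\pi)+\sigma_{s,a}(V^\pi),\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).
\end{equation}
They exist, and $\|Q^\pi\|_\infty\le Q_{\max}$ for a constant independent of $\pi$ and $c$. These standard facts are also part of Lemma~\ref{lem:critic}.

\subsection{Robust Constrained Average Cost MDPs}
Given costs $c_0,\dots,c_I$, with corresponding $g_i$ and $Q_i^\pi$, the problem is
\[
\min_\pi\ g_0(\pi)\quad\text{subject to}\quad g_i(\pi)\le b_i\quad(1\le i\le I).
\]
Let $\pi^*$ be an optimal policy and put $v=g_0(\pi^*)\in[0,1]$.

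\begin{assumption}[Slackness, possibly zero]\label{as:slack}
We are given $\zeta\in[0,1]$ with $g_i(\pi^*)\le b_i-\zeta$ for all $i\ge1$.
\end{assumption}

The value $\zeta=0$ is always valid and is the case without slackness. Slack greater than $1$ would make every constraint vacuous.

\section{The Algorithm: Robust Constrained Average Cost Actor Critic}\label{sec:alg}
Fix $\epsilon\in(0,1]$ and $\lambda=4/\max\{\epsilon,\zeta\}\ge4$. The surrogate is
\[
F(\pi)=\max\Big\{\frac{g_0(\pi)}{\lambda},\ \max_{i\ge1}\big(g_i(\pi)-b_i+\zeta\big)\Big\}.
\]
Let $u$ be a minimizer of $F$, denoted $\hat\pi^*$ by \citet{source}. Since $F(u)\le F(\pi^*)=v/\lambda$,
\begin{equation}\label{eq:u}
g_0(u)\le v,\qquad g_i(u)-b_i+\zeta\le v/\lambda\quad(i\ge1).
\end{equation}

\begin{algorithm}[ht]
\caption{Actor critic of \citet{source}, with an optional tolerance $\tau$}\label{alg:main}
\begin{algorithmic}[1]
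\State \textbf{Input:} policy $\pi_0$, iterations $T$, step size $\eta$, tolerance $\tau\in[0,\epsilon/4]$
\For{$t=0,\dots,T-1$}
\State Get estimates $\hat g_{t,i}$ of $g_i(\pi_t)$ and $\hat Q_{t,i}$ of $Q_i^{\pi_t}$ from the critic, for $0\le i\le I$
\State $\hat F_t\gets\max\{\hat g_{t,0}/\lambda,\ \max_{i\ge1}(\hat g_{t,i}-b_i+\zeta-\tau)\}$
\State $\hat Q_t\gets\hat Q_{t,i_t}$, where the index $i_t$ attains this maximum
\State $\pi_{t+1}(\cdot|s)\gets\Proj_{\Delta(\cA)}\big(\pi_t(\cdot|s)-\frac\eta2\hat Q_t(s,\cdot)\big)$ for every $s$
\EndFor
\State \Return an iterate $\hat\pi=\pi_t$ with the smallest $\hat F_t$
\end{algorithmic}
\end{algorithm}

The Euclidean projection in line~6 is the minimizer of $\eta\,\hat Q_t(s,\cdot)^\top q+\|q-\pi_t(\cdot|s)\|_2^2$ over $q\in\Delta(\cA)$. Thus $\tau=0$ gives the original iteration. The original output rule minimizes the exact value $F(\pi_t)$, which the learner does not observe. We cover both output rules.

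Call the critic \emph{$\delta$-accurate} if
\[
|\hat g_{t,i}-g_i(\pi_t)|\le\delta\quad\text{and}\quad\|\hat Q_{t,i}-Q_i^{\pi_t}\|_\infty\le\delta\qquad\text{for all }t,i.
\]
The original analysis also uses its critic only through an error bound, stated in expectation. If each call has mean error at most $p\delta/(T(I+1))$, then Markov's inequality gives $\delta$-accuracy with probability at least $1-p$. More cheaply, one can take the entrywise median of $O(\log(T(I+1)/p))$ independent runs, each with mean error at most $\delta/4$.

For completeness, Appendix~\ref{app:alg} describes a simple critic that works from an empirical kernel $\hat P$. Appendix~\ref{app:critic} proves the following guarantee for it.

\begin{lemma}\label{lem:critic}
Under Assumption~\ref{as:erg} there is an integer $H\ge1$, depending only on $\cP$, with the following properties. Equation~\eqref{eq:bellman} has a unique solution, and $\|Q^\pi\|_\infty\le H+1$. If $0<\delta\le1$ and
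\[
\max_{s,a}\|\hat P_{s,a}-P^\circ_{s,a}\|_1\le\rho:=\frac{\delta}{36H^2},
\]
then Algorithm~\ref{alg:critic} with $K=H\lceil\log_2(4H/\delta)\rceil$ is $\delta$-accurate for all policies and costs simultaneously.
\end{lemma}

\section{Theoretical Analysis}\label{sec:analysis}
Let $\mu$ be the stationary distribution of $u$ under $P^\circ$. On $\mathbb R^{\cS\times\cA}$ put
\[
\langle x,y\rangle=\sum_s\mu(s)\sum_a x(s,a)y(s,a),\qquad\|x\|^2=\langle x,x\rangle.
\]

\begin{assumption}[Performance gap]\label{as:gap}
There is $C\ge1$ such that, for all $\pi$ and $0\le i\le I$ with $g_i(\pi)>g_i(u)$,
\[
g_i(\pi)-g_i(u)\le C\,\langle Q_i^\pi,\pi-u\rangle.
\]
\end{assumption}

This is Assumption~3 of \citet{source} in the form applied at step~(a) of their main proof (see Appendix~\ref{app:assumption}). Like them, we use it only for the current policy and the selected index.

Put $G=\sqrt{|\cA|}\,(Q_{\max}+1)$ and $D_t=\|\pi_t-u\|^2\in[0,2]$.

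\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:erg}--\ref{as:gap} hold, and put $\gamma=\tau+\epsilon/(2\lambda)$. Run Algorithm~\ref{alg:main} with a $\delta$-accurate critic, where
\[
\delta=\frac{\gamma}{6C},\qquad\eta=\frac{\gamma}{CG^2},\qquad T>\frac{4C^2G^2D_0}{\gamma^2}.
\]
Then
\begin{equation}\label{eq:goal}
g_0(\hat\pi)\le v+\epsilon,\qquad g_i(\hat\pi)\le b_i+\max\{\epsilon-\zeta,0\}\quad(i\ge1).
\end{equation}
For $\tau=0$, the same holds if $\hat\pi$ is instead an iterate with the smallest $F(\pi_t)$.
\end{theorem}

For $\tau=0$ we have $\eta=O(\epsilon)$, and any $T>16C^2G^2D_0\lambda^2/\epsilon^2$ suffices. This is the main theorem of \citet{source}, with exact feasibility when $\zeta\ge\epsilon$.\footnote{Their explicit constant has $Q_{\max}$ where ours has $G$. Their H\"older step needs the same factor $\sqrt{|\cA|}$ when it passes from the $\ell_1$ norm to the $\ell_2$ norm.} For $\tau=\epsilon/4$, any $T>64C^2G^2D_0/\epsilon^2$ suffices.

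\begin{proof}
Note that $\gamma\le\epsilon/2$ and $\delta\le\epsilon/12$. Call iteration $t$ a \emph{mistake} if
\[
\hat F_t>\ell:=\frac{v+\epsilon/2}{\lambda}.
\]

\emph{Step 1: a mistake separates $\pi_t$ from $u$.}
Let $t$ be a mistake and $i=i_t$. By \eqref{eq:u}, the difference $\hat g_{t,i}-g_i(u)$ exceeds $\epsilon/2$ if $i=0$, and exceeds $\tau+\epsilon/(2\lambda)$ if $i\ge1$. Either way, $g_i(\pi_t)-g_i(u)>\gamma-\delta>0$. Two distributions differ by at most $2$ in $\ell_1$, so Assumption~\ref{as:gap} gives
\begin{equation}\label{eq:margin}
\langle\hat Q_t,\pi_t-u\rangle\ge\frac{\gamma-\delta}{C}-2\delta\ge\frac{\gamma}{2C}.
\end{equation}

\emph{Step 2: not every iteration is a mistake.}
In each state, projection onto the simplex does not increase the distance to $u(\cdot|s)$. Since $\|\hat Q_t\|\le G$, a mistake gives
\[
D_{t+1}\le\Big\|\pi_t-u-\frac\eta2\hat Q_t\Big\|^2\le D_t-\frac{\eta\gamma}{2C}+\frac{\eta^2G^2}{4}=D_t-\frac{\gamma^2}{4C^2G^2}.
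\]
If all $T$ iterations were mistakes, $D_T$ would be negative. Hence $\min_t\hat F_t\le\ell$.

\emph{Step 3: a score of at most $\ell$ suffices.}
The returned policy has such a score. Therefore $g_0(\hat\pi)\le v+\epsilon/2+\delta\le v+\epsilon$, and for $i\ge1$,
\[
g_i(\hat\pi)-b_i+\zeta\le\ell+\tau+\delta\le\Big(\frac38+\frac14+\frac1{12}\Big)\max\{\epsilon,\zeta\}\le\max\{\epsilon,\zeta\}.
\]
This is \eqref{eq:goal}. With $\tau=0$ and the exact output rule, $F(\hat\pi)\le\ell+\delta\le(v+\epsilon)/\lambda\le\max\{\epsilon,\zeta\}$, which again gives \eqref{eq:goal}.
\end{proof}

Counting samples gives the following result, proved in Appendix~\ref{app:samples}. The hidden constants depend on $|\cS|$, $|\cA|$, $C$ and $H$.

\begin{corollary}\label{cor:samples}
Under Assumptions~\ref{as:erg}--\ref{as:gap}, Algorithms~\ref{alg:main} and~\ref{alg:critic} achieve \eqref{eq:goal} with probability at least $1-p$ using
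\begin{enumerate}
\item[(a)] $\tilde O(\gamma^{-4})$ samples, if each iteration draws a fresh batch;
\item[(b)] $O(\gamma^{-2}\log(2/p))$ samples, if all iterations share one batch.
\end{enumerate}
\end{corollary}

\citet{source} state a sample bound of $\tilde O(\lambda^2\epsilon^{-4})$ by charging $\tilde O(\epsilon^{-2})$ samples per iteration. Their proof, however, ends by tightening the target accuracy to $\epsilon/\lambda$, and the critic must match that accuracy. With $\tau=0$ and fresh samples, their argument and ours both give only $\tilde O(\lambda^4\epsilon^{-4})$. Either sharing the batch or taking $\tau=\epsilon/4$ recovers the stated bound and improves on it. The second option works with any critic that reaches mean error $\delta$ from $\tilde O(\delta^{-2})$ samples, so it does not require storing a model.

\section{Conclusion}
Convergence of the primal-only actor critic follows from a mistake bound with margin $\tau+\epsilon/(2\lambda)$. This margin explains the factor $\lambda^2$ in the original theorem and shows how to remove it. The substantive restriction is Assumption~\ref{as:gap}, and it would be useful to have conditions on the model that imply it. We have not optimized the dependence on $|\cS|$, $|\cA|$ or $H$.

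\appendix
\section{Missing Algorithm from Section~\ref{sec:alg}}\label{app:alg}
For a policy $\pi$ and a cost $c$, let
\[
(\bT V)(s)=\sum_a\pi(a|s)\big[c(s,a)+\sigma_{s,a}(V)\big].
\]
Define $\hat\sigma$ and $\hat\bT$ in the same way, with the uncertainty sets centered at $\hat P$ in place of $P^\circ$.

\begin{algorithm}[ht]
\caption{Batch critic}\label{alg:critic}
\begin{algorithmic}[1]
\State \textbf{Input:} $\pi$, $c$, $\hat P$, $K$. Set $V_0=0$.
\For{$k=0,\dots,K-1$}
\State $W\gets\frac12(V_k+\hat\bT V_k)$ and $V_{k+1}\gets W-W(s_0)$
\EndFor
\State \Return $\hat g=(\hat\bT V_K)(s_0)$ and $\hat Q(s,a)=c(s,a)-\hat g+\hat\sigma_{s,a}(V_K)$
\end{algorithmic}
\end{algorithm}

\section{Missing Proof for Section~\ref{sec:alg}}\label{app:critic}
\begin{proof}[Proof of Lemma~\ref{lem:critic}]
Write $\spn(V)=\max V-\min V$ and $LV=\frac12(V+\bT V)$. Call a matrix \emph{lazy} if it equals $\frac12(\mathrm{Id}+P^\pi)$ for some $\pi$ and $P\in\cP$.

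\emph{Contraction.}
By irreducibility and compactness, there is $\kappa\in(0,1]$ such that, for every $P^\pi$ and every nonempty $B\subsetneq\cS$, some $s\notin B$ and $s'\in B$ have $P^\pi(s,s')\ge\kappa$. Fix a state $y$ and lazy matrices $M_1,M_2,\dots$. The sets
\[
B_k=\{s:(M_k\cdots M_1)(s,y)\ge(\kappa/2)^k\},\qquad B_0=\{y\},
\]
are nested because the diagonal entries of each $M_k$ are at least $1/2$. By the choice of $\kappa$, they grow strictly until they equal $\cS$. So a product of $|\cS|$ lazy matrices has a column bounded below by $\theta=(\kappa/2)^{|\cS|}$, and it multiplies spans by at most $1-\theta$. Choose $H$ so that every product of $H$ lazy matrices multiplies spans by at most $1/2$.

\emph{The Bellman equation.}
Let $q$ and $q'$ attain $\sigma_{s,a}(V)$ and $\sigma_{s,a}(V')$. Then $\sigma_{s,a}(V)-\sigma_{s,a}(V')$ lies between $q'^\top(V-V')$ and $q^\top(V-V')$. Since $\cP_{s,a}$ is convex,
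\begin{equation}\label{eq:linear}
LV-LV'=M(V-V')\quad\text{for some lazy }M.
\end{equation}
Thus $L^H$ is a contraction on vectors modulo constants, and $L$ has a unique fixed point there. That is, there is a unique pair $(V,g)$ with $\bT V=V+g$ and $V(s_0)=0$.

Put $c^\pi(s)=\sum_a\pi(a|s)c(s,a)$. For each $P\in\cP$ we have $V+g\ge c^\pi+P^\pi V$, with equality for some $P$. Averaging against the stationary distribution of $P^\pi$ shows that $g=g(\pi)$. Hence \eqref{eq:bellman} has the unique solution $V^\pi=V$. The entries of $L^H0$ lie in $[0,H/2]$, so
\[
\spn(V)\le\spn(L^HV-L^H0)+H/2\le\spn(V)/2+H/2.
\]
Therefore $\spn(V)\le H$ and $\|Q^\pi\|_\infty\le H+1$.

\emph{Changing the center.}
For every vector $W$,
\begin{equation}\label{eq:lip}
|\hat\sigma_{s,a}(W)-\sigma_{s,a}(W)|\le\rho\spn(W);
\end{equation}
compare \citet{xufinite}. For contamination this follows from $\sigma_{s,a}(W)=(1-R)(P^\circ_{s,a})^\top W+R\max W$. For a Wasserstein ball with ground metric $d$, linear programming duality gives the familiar formula \citep{gao}
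\[
\sigma_{s,a}(W)=\min_{\beta\ge0}\Big\{\beta R^l+\sum_xP^\circ_{s,a}(x)\max_y\big[W(y)-\beta d(x,y)^l\big]\Big\}.
\]
The inner maximum lies in $[\min W,\max W]$, which gives \eqref{eq:lip}. Total variation is the case of the discrete metric with $l=1$.

\emph{Error propagation.}
By \eqref{eq:linear} and \eqref{eq:lip}, we have $V_{k+1}-V=M_k(V_k-V)+\xi_k$ with $M_k$ lazy and $\spn(\xi_k)\le\rho\spn(V_k)$. Suppose that $\spn(V_j)\le3H$ for all $j<k$. Unrolling and using $\sum_{j\ge0}2^{-\lfloor j/H\rfloor}=2H$ gives
\[
\spn(V_k-V)\le H2^{-\lfloor k/H\rfloor}+6H^2\rho\le2H.
\]
Then $\spn(V_k)\le3H$, so both bounds hold for all $k$ by induction. Since $V_K-V$ vanishes at $s_0$, its span bounds its supremum norm. Consequently
\[
|\hat\sigma_{s,a}(V_K)-\sigma_{s,a}(V)|\le3H\rho+H2^{-K/H}+6H^2\rho\le\delta/2.
\]
As $g=(\bT V)(s_0)$, we get $|\hat g-g|\le\delta/2$ and $\|\hat Q-Q^\pi\|_\infty\le\delta$.
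\end{proof}

\section{Missing Proofs for Section~\ref{sec:analysis}}
\subsection{Proof of Corollary~\ref{cor:samples}}\label{app:samples}
Form each row of $\hat P$ from $n$ independent samples. We have
\[
\|\hat P_{s,a}-P^\circ_{s,a}\|_1=2\max_{B\subseteq\cS}\big(\hat P_{s,a}(B)-P^\circ_{s,a}(B)\big).
\]
By Hoeffding's inequality and a union bound, the hypothesis of Lemma~\ref{lem:critic} fails with probability at most $|\cS||\cA|2^{|\cS|}e^{-n\rho^2/2}$, where $\rho=\gamma/(216CH^2)$. The lemma covers all policies at once, including those computed from $\hat P$. So one batch with $n=O(\gamma^{-2}\log(2/p))$ proves (b). For (a), use $T=O(\gamma^{-2})$ batches, each with failure probability $p/T$.\qed

\subsection{The form of Assumption~\ref{as:gap}}\label{app:assumption}
The assumption printed in \citet{source} mentions only the objective $g_0$, and it weights states by the nominal stationary distribution of $\pi$. Their proof applies it to whichever cost is active, and it weights states by the nominal stationary distribution of $u$. Their proof outline and the discounted inequality that motivates the assumption also use fixed weights. We have followed the proof on both points.

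\paragraph{The printed form is insufficient.}
Take $\cS=\{1,2\}$, $\cA=\{0,1\}$, uniform nominal rows and contamination radius $R=1/2$. Let $c_0=0$, so that the printed assumption reads $0\le0$. Set $b_1=b_2=9/16$ and
\[
c_1(1,a)=c_2(2,a)=\frac{1+a}2,\qquad c_1(2,a)=c_2(1,a)=\frac{1-a}2.
\]
All transition probabilities lie in $[1/4,3/4]$, so Assumption~\ref{as:erg} holds. The worst kernel for $c_i$ gives state $i$ probability $3/4$. With $x=\pi(1|1)$ and $y=\pi(1|2)$,
\[
g_1=\frac{4+3x-y}8,\qquad g_2=\frac{4+3y-x}8.
\]
The policy $x=y=0$ is optimal and has slack $1/16$.

Run the algorithm with an exact critic from $x=y=1/2$. Each $Q_i^\pi$ equals $c_i$ plus a constant. An objective step therefore does nothing, and a constraint step adds $\pm(\eta/8,-\eta/8)$ to $(x,y)$ and clips to $[0,1]^2$. Every iterate thus satisfies $x+y=1$, where $g_1+g_2=5/4$. So every iterate violates a constraint by at least $1/16$, whatever $\eta$ and $T$ are.

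\paragraph{Policy-dependent weights.}
Suppose the inequality is assumed for every cost, but with the printed weights. Let $d_t$ be the nominal stationary distribution of $\pi_t$. Our proof then applies to the actor that uses $d_t(s)\hat Q_t(s,\cdot)$ in line~6. Indeed, in the unweighted inner product this direction satisfies \eqref{eq:margin} by the same computation, its norm is at most $G$, and $D_0\le2|\cS|$. We make no claim about the unweighted actor under that reading, which the original proof does not treat either.

\end{document}
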